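# Riemannian Preconditioned LoRA Forgets Its Random Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) starts with one factor equal to zero and the other drawn at random. The Riemannian preconditioner of Zhang and Pilanci is singular at this point, so it is implemented with a small damping parameter $\delta$. We ask what remains of the random factor as the damping and the step size vanish. Suppose that, in each layer, the gradient at the pretrained weights has full column rank and a gap after its $r$-th singular value, where $r$ is the LoRA rank. For any smooth loss and almost every seed, we prove that scaled gradient descent with a short warm-up approaches a single trajectory that does not depend on the seed. This trajectory leaves zero along the best rank-$r$ approximation of the negative gradient, the direction that spectral initialization computes by an SVD. For small steps the distance to it has exact order $\delta^{(1-\rho)/4}$, where $\rho>0$ is the largest ratio $\sigma_{r+1}/\sigma_r$ over the layers. The proof rests on a Hamiltonian structure in the first moments of training.

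## 1. Introduction

LoRA (Hu et al., 2021) fine-tunes a frozen weight matrix by adding a trainable adapter $X=BA$, with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. Training begins at $B_0=0$ with a random $A_0$, which we call the *seed*. Plain gradient flow gives the adapter initial velocity $MA_0^TA_0$, where $M$ is the negative gradient at the pretrained weights. The seed therefore shapes the trajectory however small the step size is.

Zhang & Pilanci (2024) proposed training the factors by scaled gradient descent (scaled GD). With $G_k=\nabla\mathcal L(B_kA_k)$, the update they implement is

$$
\begin{aligned}
A_{k+1}&=A_k-\eta_k(B_k^TB_k+\delta I)^{-1}B_k^TG_k,\\
B_{k+1}&=B_k-\eta_kG_kA_k^T(A_kA_k^T+\delta I)^{-1}.
\end{aligned}\tag{1}
$$

For $\delta=0$ this is a gradient method on the manifold of rank-$r$ matrices. The initial adapter is not on that manifold, and the geometry does not say how the method should enter it. Their convergence theorem avoids the issue by starting from a spectral initialization. We ask how (1) leaves zero, and whether the answer depends on the seed.

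We show that the method selects the spectral direction on its own, on a time scale of order $\sqrt\delta$. It then follows a canonical trajectory, and we bound the remaining error from above and below by the same power of $\delta$. If the loss is analytic and the canonical trajectory ends at a local minimizer of rank $r$, the trained adapter also becomes independent of the seed. These results allow any number of layers. They need no convexity, no restricted isometry and no smallness of the seed.

Section 3 gives the intuition through a solvable example. Section 4 states the result on the initial phase, and Section 5 derives the structure behind it. Section 6 contains the main theorems, and Section 7 reviews earlier work. The remaining proofs are in the appendices.

## 2. Notation

We write $X$ for the tuple of all adapters in the network. Matrix operations and rank conditions apply layer by layer. The norm $\|\cdot\|$ is the Frobenius norm of the tuple, $\|\cdot\|_2$ is the spectral norm, and $X^+$ is the pseudoinverse. When $\sigma_r(X)>\sigma_{r+1}(X)$, we let $P_X$ and $Q_X$ be the orthogonal projectors onto the top $r$ left and right singular subspaces.

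The loss $\mathcal L(X)$ is $C^2$, and $M=-\nabla\mathcal L(0)$. In each layer, $M$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and best rank-$r$ approximation $M_r$. We set

$$
\rho=\max_{\text{layers}}\frac{\sigma_{r+1}}{\sigma_r},\qquad \gamma=\frac{1-\rho}{2},\qquad t_k=\sum_{j<k}\eta_j,\qquad \bar\eta=\sup_k\eta_k .
$$

Constants may depend on the loss, the seed and the time horizon, but not on $\delta$ or the step sizes.

## 3. Theoretical Insights

The damping matters while $B$ has size $\sqrt\delta$. To examine this phase, put $A=a$, $B=\sqrt\delta\,b$ and $t=\sqrt\delta\,u$. The adapter is then of order $\sqrt\delta$, so the gradient stays close to $-M$ and the layers decouple. For small steps, (1) approaches the *initial flow*

$$
\dot b=Ma^T(aa^T)^{-1},\qquad \dot a=(I+b^Tb)^{-1}b^TM,\qquad (a,b)(0)=(A_0,0).\tag{2}
$$

Any fixed training time corresponds to $u\to\infty$ as $\delta\to0$. The long-time behavior of (2) thus determines the direction in which the adapter leaves zero.

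**A rank-one example.** Take $r=1$, $\|A_0\|=1$, and $M$ square and diagonal with $\sigma_1>\sigma_2>0$. Introduce a new time $\varphi$ by $du=\|a\|^2d\varphi$. Then $\|a\|^2=1+\|b\|^2$, and

$$
a_j=a_j(0)\cosh(\sigma_j\varphi),\qquad b_j=a_j(0)\sinh(\sigma_j\varphi).
$$

For a generic seed, $u$ grows like $e^{2\sigma_1\varphi}$. The leading entry satisfies $(ba)_{11}\sim2\sigma_1u$, with a coefficient that does not involve the seed. The entry $(ba)_{12}$ grows like $u^{1-\gamma}$. At $u=t/\sqrt\delta$, the seed leaves a trace of order $\delta^{\gamma/2}$.

For $r>1$ the two preconditioners need not commute, and this change of time is unavailable. We show next that the conclusion still holds.

## 4. Implicit Spectral Initialization

**Assumption 4.1.** In each layer, $\sigma_r>\sigma_{r+1}$, $B_0=0$, and the rows of $A_0$ lie in the row space of $M$.

"Almost every seed" refers to Lebesgue measure on the linear space of such $A_0$. If $M$ has full column rank, the condition on the rows is automatic, so the usual Gaussian and uniform seeds are covered. If $M$ has full row rank, the same is true after exchanging the roles of the two factors. For any rank of $M$, the condition holds when $A_0$ is a Gaussian matrix multiplied by $M$.

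The gap cannot be dropped. For $\mathcal L(X)=\frac12\|X-I\|^2$, iteration (1) keeps the rows of the adapter in the row space of $A_0$ forever.

**Theorem 4.2 (Initial Phase).** *Under Assumption 4.1, for almost every seed, the solution of (2) exists for all $u\ge0$. As $u\to\infty$, it satisfies $\sigma_r(b(u))\to\infty$ and*

$$
\frac{b(u)a(u)}{u}=2M_r+u^{-\gamma}D_\infty+o(u^{-\gamma})
$$

*for some $D_\infty$. If $\rho>0$, then $D_\infty\neq0$.*

*Proof.* See Appendix A. ∎

For the convexified ReLU model of Zhang & Pilanci (2024), $M_r$ is exactly their extended spectral initialization.

## 5. A Hamiltonian Formulation

There are two obstacles to Theorem 4.2. The matrix $ba/u$ might lose rank in the limit, or it might approach a wrong set of singular directions. Wrong sets are saddles, but the usual avoidance theorems do not exclude them, because all LoRA initializations lie in the null set $\{b=0\}$. This section derives three properties that remove both obstacles.

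Consider one layer and let $p=\operatorname{rank}M$. The rows of $a$ stay in the row space of $M$, and the columns of $b$ stay in its column space. In singular bases we may thus take $M=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Let $a_j,b_j\in\mathbb R^r$ be the columns of $a$ and the rows of $b$.

**The flow is symplectic.** For a function $g(a,b)$, let $V_g$ be the vector field

$$
\dot b_j=\sigma_j\,\partial_{a_j}g,\qquad \dot a_j=-\sigma_j\,\partial_{b_j}g.
$$

It satisfies $\omega(V_g,\cdot)=-dg$, where $\omega=\sum_j\sigma_j^{-1}da_j\wedge db_j$. System (2) is $V_H$ for

$$
H=\tfrac12\log\det(aa^T)-\tfrac12\log\det(I+b^Tb)
$$

on $\Omega=\{(a,b):\operatorname{rank}a=r\}$. Along any solution, $\|\dot a\|_2\le\sigma_1/2$ and $\det(aa^T)\ge e^{2H}$, with $H$ constant. Hence $a$, $(aa^T)^{-1}$ and $\dot b$ are bounded on bounded time intervals.

The flow maps $\Phi_u$, $u\in\mathbb R$, are therefore analytic symplectic diffeomorphisms of $\Omega$. The seeds form the *Lagrangian* submanifold $\{b=0\}$, meaning that each of its tangent spaces equals its own $\omega$-orthogonal complement.

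**Each coordinate has a sign.** We have

$$
\tfrac{d}{du}\langle a_j,b_j\rangle=\sigma_j\big(a_j^T(aa^T)^{-1}a_j+b_j^T(I+b^Tb)^{-1}b_j\big)\ge0 .
$$

Every trajectory that starts from a seed thus obeys

$$
\langle a_j(u),b_j(u)\rangle\ge0\qquad\text{for all }j\text{ and }u\ge0.\tag{3}
$$

**The rank cannot collapse.** The matrix $K=a\Sigma^{-1}b$ satisfies $\dot K=2I-(I+b^Tb)^{-1}$ and $K(0)=0$. So $K$ is symmetric and $K\succeq uI$. It follows that

$$
u^r\le\det K\le\sigma_p^{-r}\sqrt{\det(aa^T)\det(b^Tb)}=\sigma_p^{-r}\prod_{i\le r}\sigma_i(ba).
$$

Since $\|\frac d{du}(ba)\|_2\le2\sigma_1$, there is $c>0$ with

$$
cu\le\sigma_r(ba)\le\|ba\|_2\le2\sigma_1u.\tag{4}
$$

The proof combines these facts as follows. Suppose a set of seeds of positive measure converged to a saddle. An open piece of the evolved Lagrangian would then lie in an analytic hypersurface $\{g=0\}$. The Lagrangian would have to contain the integral curves of $V_g$ through that piece, and these curves violate (3).

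## 6. Convergence Theory

We return to the nonlinear loss and the discrete iteration. With no damping and infinitesimal steps, an adapter of rank $r$ follows

$$
\dot X=F(X):=-P_X\nabla\mathcal L(X)-\nabla\mathcal L(X)Q_X.\tag{5}
$$

**Definition 6.1 (Canonical Trajectory).** The canonical trajectory $X_\star$ is the maximal rank-$r$ solution of (5), on an interval $(0,T_\star)$, for which $X_\star(t)/t\to2M_r$ as $t\downarrow0$. We set $X_\star(0)=0$.

Appendix B.1 shows that $X_\star$ exists and is unique when $\rho<1$. It depends only on $\mathcal L$ and $r$.

**Definition 6.2 (Admissible Schedule).** Positive step sizes are $h$-admissible if $\sum_k\eta_k=\infty$ and $\eta_k\le h(\sqrt\delta+t_k)$ for all $k$.

Constant steps of size at most $h\sqrt\delta$ are admissible. So is a geometric warm-up to a larger step $\bar\eta\le1$, which takes $O(h^{-1}\log(1/\delta))$ iterations.

**Theorem 6.3 (Seed Forgetting).** *Let Assumption 4.1 hold. For almost every seed there is $h>0$ with the following property. For each $T\in(0,T_\star)$ there are $c,C,\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and every $h$-admissible schedule with $\bar\eta\le\delta_0$, the iterates of (1) satisfy*

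$$
\max_{t_k\le T}\|B_kA_k-X_\star(t_k)\|\le C(\sqrt\delta+\bar\eta)^{\gamma}.
$$

*If in addition $\rho>0$ and $\bar\eta\le h\sqrt\delta$, then*

$$
c\,\delta^{(1-\rho)/4}\le\max_{t_k\le T}\|B_kA_k-X_\star(t_k)\|\le C\,\delta^{(1-\rho)/4}.
$$

*Proof.* See Appendix B. ∎

The lower bound holds for every such loss and almost every seed. It shows that the effect of damping is far larger than $\delta$ itself. For example, $\delta=10^{-6}$ and $\rho=0.9$ give $\delta^{(1-\rho)/4}\approx0.7$, so forgetting is slow when the gap is narrow.

The next result covers the end of training. It allows a continuum of minimizers, in which case the canonical trajectory determines which one is selected.

**Theorem 6.4 (Trained Adapter).** *In the setting of Theorem 6.3, suppose that $\mathcal L$ is real-analytic and $T_\star=\infty$. Suppose also that $X_\star(t)$ converges to a point $X_\infty$ of rank $r$ that locally minimizes $\mathcal L$ among rank-$r$ adapters. Then, for $h$-admissible schedules and small $\delta,\bar\eta$, the sequence $B_kA_k$ converges to a critical point on the rank-$r$ manifold, and*

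$$
\sup_{k\ge0}\|B_kA_k-X_\star(t_k)\|\to0\qquad\text{as }\delta,\bar\eta\to0 .
$$

*Proof.* See Appendix C. ∎

For example, $\mathcal L(X)=\frac12\|X-M\|^2$ gives $X_\star(t)=(1-e^{-2t})M_r$, and $M_r$ is an isolated critical point. Under the conditions above, scaled GD converges exactly to the best rank-$r$ approximation, even when $M$ has rank larger than $r$.

## 7. Literature Review

### 7.1 Scaled Gradient Descent

The metric behind (1) is due to Mishra et al. (2012). Tong et al. (2021) prove convergence from spectral initialization, and Zhang & Pilanci (2024) extend that analysis. Jia et al. (2023) study random initialization for exact matrix factorization. X. Xu et al. (2023) analyze the damped method for positive semidefinite matrix sensing, assuming restricted isometry, a small initialization and damping matched to the target. Their bounds are explicit, while ours are asymptotic and apply to general losses.

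For targets of rank larger than $r$, B. Li et al. (2024) show that a Nyström initialization leads to "weak optimality". This means that the analogue of our matrix $K$ equals the identity, which also holds at saddles. Almansoori et al. (2026) relate preconditioned LoRA to subspace iteration and approximate a truncated SVD by adding inner iterations. Our results concern the unmodified update (1).

### 7.2 Initialization and Alignment

LoRA-GA (Wang et al., 2024) and LoRA-One (Zhang et al., 2025) initialize from an SVD of the first gradient. The latter paper is the closest to ours. It proves that plain LoRA with a small seed aligns with singular subspaces of that gradient for a linear model, and it analyzes preconditioning from spectral initialization. Theorem 6.3 obtains the spectral direction for arbitrary smooth networks and a seed of fixed size, and it gives the exact order of the error.

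Stöger & Soltanolkotabi (2021) show that small random initialization imitates a spectral method. The idea of identifying a limiting trajectory out of the origin appears in Z. Li et al. (2021). Their unpreconditioned trajectory departs with rank one, whereas ours acquires all $r$ directions at once.

### 7.3 Saddle Avoidance

Gradient flows for best low-rank approximation are classical; see Driessel (2007). The stable manifold argument of Lee et al. (2019) excludes a null set in the full parameter space, which could contain every LoRA initialization. Hou et al. (2021) study the additional difficulty of rank-deficient limits. We use the standard Lyapunov–Perron construction in Appendix A, a Nagumo-type uniqueness argument in Appendix B, and the Łojasiewicz length estimate of Absil et al. (2005) in Appendix C.

## 8. Conclusion

Under Assumption 4.1, preconditioned LoRA has a deterministic limit as its damping and step size vanish. The limit leaves zero in the spectral direction, and the singular value gap sets the exact rate of approach. The constants, including $h$, are not explicit and may depend on the width. The analysis does not cover minibatch noise, scaled AdamW, or seeds with a component in the kernel of the initial gradient.

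## A. Proof of Theorem 4.2

### A.1 Technical Lemmas

Let $F_M(X)=P_XM+MQ_X$. This map is analytic where $\sigma_r(X)>\sigma_{r+1}(X)$, and it is unchanged when $X$ is multiplied by a positive scalar.

**Lemma A.1 (Linearization).** *Let $M$ be rectangular diagonal with entries $\sigma_j$. Let $S$ be a set of $r$ indices with $\sigma_i>0$, and let $M_S$ retain only those entries. The derivative $\mathcal J=DF_M(M_S)$ is given by*

$$
(\mathcal J\xi)_{ij}=\xi_{ij}+\frac{\sigma_j}{\sigma_i}\xi_{ji},\qquad
(\mathcal J\xi)_{ji}=\xi_{ji}+\frac{\sigma_j}{\sigma_i}\xi_{ij}\qquad(i\in S,\ j\notin S).
$$

*Entries outside the matrix are omitted, and all other entries of $\mathcal J\xi$ vanish. In particular, $\mathcal J$ is symmetric. For $S=\{1,\dots,r\}$ it satisfies $0\preceq\frac12\mathcal J\preceq(1-\gamma)I$.*

*Proof.* At $M_S$, the derivative of $P_X$ in direction $\xi$ is $(I-P_{M_S})\xi M_S^+$ plus its transpose. Its only nonzero entries are $\xi_{ji}/\sigma_i$, in positions $(i,j)$ and $(j,i)$. The derivative of $Q_X$ likewise has entries $\xi_{ij}/\sigma_i$. Multiplying by $M$ gives the formula. The eigenvalues are among $0$ and $1\pm\sigma_j/\sigma_i$. ∎

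**Lemma A.2 (Analytic Constraint).** *Let $y'=f(y)$ be real-analytic near $0\in\mathbb R^N$, and let $\mathcal E\ni0$ be an analytic manifold of equilibria. Let $\beta>0$. Let $\ell$ be a left eigenvector of $J=Df(0)$ with a real, nonzero eigenvalue $\lambda>-\beta$. Then there is an analytic function $g$ on a neighborhood $\mathcal N$ of $0$, with $dg(0)=\ell$, such that*

$$
y(s)=y_\infty+O(e^{-\beta s}),\quad y_\infty\in\mathcal E\cap\mathcal N\quad\Longrightarrow\quad g(y(s))=0\ \text{ for all large }s
$$

*for every solution $y$.*

*Proof.* Decrease $\beta$ slightly, keeping $\lambda>-\beta$, so that no eigenvalue has real part $-\beta$. Let $\Pi_-$ be the spectral projection for real parts below $-\beta$. Put $R(y_\infty,v)=f(y_\infty+v)-Jv$.

Consider continuous functions $v$ with finite norm $\sup_{s\ge0}e^{\beta s}|v(s)|$. When this norm is small, $y_\infty+v$ is a solution with $\Pi_-v(0)=\xi$ exactly when

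$$
v(s)=e^{sJ}\xi+\int_0^se^{(s-q)J}\Pi_-R(y_\infty,v(q))\,dq-\int_s^\infty e^{(s-q)J}(I-\Pi_-)R(y_\infty,v(q))\,dq .
$$

We have $R(y_\infty,0)=0$ and $D_vR(0,0)=0$. The right side is therefore a uniform contraction on a small ball for all small $(y_\infty,\xi)$. This remains true for complex values of $\xi$ and of the analytic coordinates on $\mathcal E$. The Picard iterates are holomorphic in these parameters, so the fixed point is too. It satisfies $v(0)=\xi+O(|\xi|(|y_\infty|+|\xi|))$.

The points $y_\infty+v(0)$ thus form an analytic manifold $\mathcal W$, with tangent space $T_0\mathcal E\oplus\operatorname{ran}\Pi_-$ at $0$. The covector $\ell$ annihilates $T_0\mathcal E\subset\ker J$ because $\lambda\ne0$. It annihilates $\operatorname{ran}\Pi_-$ because $\lambda>-\beta$. Hence some analytic $g$ vanishes on $\mathcal W$ near $0$ and has $dg(0)=\ell$.

For a solution as in the statement, $y(s_0+\cdot)-y_\infty$ lies in the contraction ball for all large $s_0$. It is then the fixed point, so $y(s_0)\in\mathcal W$. ∎

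### A.2 Convergence to a Set of Singular Directions

We first treat one layer, with its own $\rho$ and $\gamma$, in the coordinates of Section 5. Discard the null set of seeds of rank below $r$. Primes denote derivatives in $s=\log u$. Define

$$
\tilde\Sigma=\begin{bmatrix}\Sigma\\0\end{bmatrix},\qquad
\tilde b=\frac1{\sqrt{2u}}\begin{bmatrix}b\\I\end{bmatrix},\qquad
x=(\hat a,\hat b)=\frac{(a,b)}{\sqrt{2u}},\qquad Y=\tilde b\hat a .
$$

The appended identity block absorbs the damping, and (2) gives

$$
Y'=\tfrac12F_{\tilde\Sigma}(Y)-Y=\tfrac12\big(P_Y(\tilde\Sigma-Y)+(\tilde\Sigma-Y)Q_Y\big).
$$

This is the gradient flow of $\Psi(Y)=\frac12\|Y-\tilde\Sigma\|^2$ for a smooth metric on the rank-$r$ manifold. By (4) and $\|a\|=O(1+u)$, the trajectory for $u\ge1$ stays in a compact subset of that manifold.

At a critical point, $Y=P_Y\tilde\Sigma=\tilde\Sigma Q_Y$. Then $\Sigma^2Q_Y=\tilde\Sigma^TP_Y\tilde\Sigma$ is symmetric, so $Q_Y$ commutes with $\Sigma$. Conversely, every rank-$r$ orthogonal projector $Q$ commuting with $\Sigma$ gives a critical point $\tilde\Sigma Q$. The critical set is thus a finite union of products of Grassmannians.

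Rotations inside the eigenspaces of $\Sigma$ preserve the whole problem. We may therefore write any given critical point as $\tilde\Sigma_S$. By Lemma A.1, the kernel of the linearization $\frac12\mathcal J-I$ has dimension

$$
\#\{(i,j):i\in S,\ j\notin S,\ \sigma_i=\sigma_j\}.
$$

This equals the local dimension of the critical set, so $\Psi$ is Morse–Bott. It consequently satisfies the Łojasiewicz gradient inequality with exponent $1/2$. Hence $Y$ converges exponentially in $s$ to a critical point $Y_\infty$.

The factors satisfy

$$
\tilde b'=\tfrac12(\tilde\Sigma-Y)Y^+\tilde b,\qquad \hat a'=\tfrac12\hat aY^+(\tilde\Sigma-Y).
$$

Both coefficient matrices vanish at critical points, so they are $O(\|Y-Y_\infty\|)$. With $\mu=1/(2u)$, Gronwall's inequality gives, for $0<\beta\le1$,

$$
Y-Y_\infty=O(e^{-\beta s})\quad\Longrightarrow\quad(x,\mu)=(x_\infty,0)+O(e^{-\beta s}).\tag{6}
$$

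The limiting factors have rank $r$ by (4). In particular, $\sigma_r(b)^2\ge cu$ for large $u$.

### A.3 Excluding Saddles and Atypically Fast Convergence

The pair $(x,\mu)$ solves the autonomous analytic system

$$
\hat b'=\tfrac12(\Sigma\hat a^+-\hat b),\qquad
\hat a'=\tfrac12\big((\mu I+\hat b^T\hat b)^{-1}\hat b^T\Sigma-\hat a\big),\qquad \mu'=-\mu.\tag{7}
$$

Its limit lies in the set $\mathcal E$ of points $(x,0)$ with $\hat b\hat a=\Sigma Q$, for $Q$ as above. These points are equilibria. They form an analytic manifold, because the product map on full-rank factors is a submersion onto the rank-$r$ matrices.

**Lemma A.3.** *Let $(x_*,0)\in\mathcal E$ have product $\Sigma_S$. Take $i\in S$ and $j\in\{1,\dots,p\}\setminus S$ with $\sigma_i\ne\sigma_j$. Put $\lambda=\frac12(\sigma_j/\sigma_i-1)$, and let $\beta>\max(0,-\lambda)$. Then $(x_*,0)$ has a neighborhood $\mathcal N$ such that the seeds whose trajectories converge to a point of $\mathcal E\cap\mathcal N$ at rate $O(e^{-\beta s})$ form a null set.*

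*Proof.* Let $\pi(x)=(\hat b\hat a)_{ij}+(\hat b\hat a)_{ji}$. When $\mu=0$, the product satisfies $(\hat b\hat a)'=\frac12F_\Sigma(\hat b\hat a)-\hat b\hat a$. Lemma A.1 then gives $\pi'=\lambda\pi+O(|x-x_*|^2)$. Since $\lambda\neq-1$, adding a suitable multiple of $d\mu$ to $d\pi$ gives a left eigenvector of the linearization of (7), with eigenvalue $\lambda$. Let $g(x,\mu)$ be the corresponding function from Lemma A.2.

At $x_*$ we have $\hat a_j=\hat b_j=0$ and $\langle\hat a_i,\hat b_i\rangle=\sigma_i$. Thus

$$
d_xg(x_*,0)=\langle\hat b_i,d\hat a_j\rangle+\langle\hat a_i,d\hat b_j\rangle .
$$

Hold $\mu$ fixed, and let $\chi(z;x,\mu)$ be the integral curve of $V_{g(\cdot,\mu)}$ starting at $x$. At $(x_*,0)$, its velocity in the coordinates $(\hat a_j,\hat b_j)$ is $(-\sigma_j\hat a_i,\sigma_j\hat b_i)$. Along that curve,

$$
\langle\hat a_j,\hat b_j\rangle=-\sigma_i\sigma_j^2z^2+O(z^3).
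$$

Fix a small $z_0>0$ at which this is negative. By continuous dependence, we can shrink $\mathcal N$ so that, for every $(x,\mu)\in\mathcal N$, the curve exists in $\Omega$ on $[0,z_0]$ and

$$
\langle\hat a_j,\hat b_j\rangle<0\quad\text{at }\chi(z_0;x,\mu).\tag{8}
$$

Fix $u>0$ and $\mu=1/(2u)$. Let $\Lambda_u$ be the set of values $x(u)$ reached from all rank-$r$ seeds. It is Lagrangian, being a dilation of the image of $\{b=0\}$ under $\Phi_u$. It is also the zero set in $\Omega$ of the analytic map $\psi$ that sends $x$ to the $b$-component of $\Phi_{-u}(\sqrt{2u}\,x)$.

Suppose $g(\cdot,\mu)$ vanishes on a nonempty relatively open set $\Lambda'\subset\Lambda_u$ with $\Lambda'\times\{\mu\}\subset\mathcal N$. Then $\omega(V_g,w)=-dg(w)=0$ for every vector $w$ tangent to $\Lambda'$. The Lagrangian property makes $V_g$ tangent to $\Lambda'$.

For $x\in\Lambda'$, the analytic function $z\mapsto\psi(\chi(z;x,\mu))$ therefore vanishes for small $z$, and hence on all of $[0,z_0]$. So $\chi(z_0;x,\mu)$ belongs to $\Lambda_u$. It must then satisfy (3), which contradicts (8).

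We conclude that $A_0\mapsto g(x(u),\mu)$ vanishes on no open subset of its domain $\{A_0:(x(u),\mu)\in\mathcal N\}$. This function is analytic, so its zero set is null. By Lemma A.2, each seed in the statement belongs to this zero set for some integer $u$. A countable union finishes the proof. ∎

### A.4 Completing the Proof

Suppose an equilibrium has $S\ne\{1,\dots,r\}$. The gap provides $i\in S$ and $j\notin S$ with $\sigma_j>\sigma_i$, so Lemma A.3 applies with every $\beta>0$. For each rational $\beta$, cover all such equilibria by countably many of the resulting neighborhoods. Every trajectory converges exponentially by (6). Hence, for almost every seed,

$$
D:=ba/u-2M_r\to0 .
$$

From now on, $\mathcal J$ denotes $DF_M(M_r)$. Since $\sigma_r(b)^2\ge cu$, we have $\frac d{du}(ba)=F_M(ba)+O(1/u)$. Therefore

$$
D'=-(I-\tfrac12\mathcal J)D+O(\|D\|^2+e^{-s}).
$$

The operator $I-\frac12\mathcal J$ is symmetric and at least $\gamma I$, with $\gamma\le1/2$. This first gives $D=O(e^{-3\gamma s/4})$, so the forcing term is $O(e^{-3\gamma s/2})$. Variation of constants in an eigenbasis then gives, for some $\beta>\gamma$,

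$$
D=e^{-\gamma s}D_\infty+O(e^{-\beta s}),\qquad \tfrac12\mathcal JD_\infty=(1-\gamma)D_\infty.\tag{9}
$$

Now let $\rho>0$, so that $p>r$ and $\gamma<1/2$. The lower block of $Y$ is $a/(2u)=O(e^{-s/2})$. If $D_\infty=0$, then (6) shows that $(x,\mu)$ converges at some rational rate $\beta>\gamma$. Apply Lemma A.3 with $(i,j)=(r,r+1)$, for which $\lambda=-\gamma$. Another countable cover shows that this happens only for a null set of seeds.

Finally, the layers are independent in (2). A layer whose ratio is below the maximum $\rho$ contributes $o(u^{-\gamma})$, and we set its component of $D_\infty$ to zero. This proves the theorem, together with the eigenvector identity in (9) for the full tuple. ∎

## B. Proof of Theorem 6.3

### B.1 The Canonical Trajectory

Consider points $X=\tau(2M_r+D)$ with $\tau$ and $D$ small. There $\nabla\mathcal L(X)+M=O(\tau)$, while the derivatives of $P_X$ and $Q_X$ are $O(1/\tau)$. So $F-F_M$ has a bounded derivative. Scale invariance of $F_M$ gives

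$$
DF(X)=\frac1{2\tau}\big(\mathcal J+O(\|D\|+\tau)\big).
$$

Integrating along a segment, we obtain

$$
\begin{aligned}
&F(\tau(2M_r+D))-F(\tau(2M_r+\tilde D))\\
&\qquad=\tfrac12\mathcal J(D-\tilde D)+O\big((\|D\|+\|\tilde D\|+\tau)\|D-\tilde D\|\big).
\end{aligned}\tag{10}
$$

Also, $F(2\tau M_r)=2M_r+O(\tau)$.

Writing $X(t)=t(2M_r+D(t))$ turns (5) into $t\dot D=F(X)-2M_r-D$. While $t$ and $D$ are small, (10) yields

$$
t\,\tfrac d{dt}\|D\|\le-\tfrac\gamma2\|D\|+Ct .
$$

The solution with $D(t_0)=0$ thus satisfies $\|D(t)\|\le Ct$ up to a time independent of $t_0$. It has rank $r$, since $F$ is tangent to the rank-$r$ manifold. These solutions $X$ are uniformly Lipschitz. Letting $t_0\downarrow0$ and applying Arzelà–Ascoli gives a solution

$$
X_\star(t)=2tM_r+O(t^2),\qquad \ddot X_\star(t)=O(1/t).
$$

For two solutions with $D,\tilde D\to0$ as $t\downarrow0$, (10) shows that $\|D-\tilde D\|$ is nonincreasing for small $t$. It is therefore zero. Ordinary ODE uniqueness extends the equality to the maximal interval.

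### B.2 One Step of Scaled GD

For factors of rank $r$, define

$$
P^\delta=B(B^TB+\delta I)^{-1}B^T,\qquad Q^\delta=A^T(AA^T+\delta I)^{-1}A,
$$

and let $d$ be the maximum over layers of $\delta/\min(\sigma_r(A),\sigma_r(B))^2$. The matrices $P^\delta,Q^\delta$ are within $d$ of $P_X,Q_X$ in spectral norm. Using $A^+=X^+B$ and $B^+=AX^+$, and dropping the index $k$ on the right, we can write (1) as

$$
\begin{aligned}
B_{k+1}&=(I-\eta GQ^\delta X^+)B,\qquad A_{k+1}=A(I-\eta X^+P^\delta G),\\
X_{k+1}&=X-\eta(P^\delta G+GQ^\delta)+\eta^2GQ^\delta X^+P^\delta G .
\end{aligned}\tag{11}
$$

Set

$$
\tau_k=t_k+\sqrt\delta,\qquad\theta_k=\frac{\eta_k}{\tau_k},\qquad E_k=\frac{X_k-X_\star(\tau_k)}{\tau_k},\qquad\varepsilon_k=\|E_k\| .
$$

Then $\tau_{k+1}=(1+\theta_k)\tau_k$ and $\theta_k\le h$. We take $h\le1$. Telescoping gives, for each $q>0$,

$$
\sum_{k\ge l}\theta_k\tau_k^{-q}\le C_q\tau_l^{-q}.\tag{12}
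$$

**Lemma B.1 (Contraction).** *There is $c_0>0$, depending only on $\mathcal L$ and $r$, such that if $\varepsilon_k,\tau_k,d_k,\theta_k\le c_0$, then*

$$
(1+\theta_k)E_{k+1}=(I+\tfrac12\theta_k\mathcal J)E_k+O(\theta_k\kappa_k),\qquad d_{k+1}\le(1+\theta_k)^{-3/4}d_k,\tag{13}
$$

*where $\kappa_k=\varepsilon_k^2+\tau_k\varepsilon_k+d_k+\theta_k$.*

*Proof.* Since $\|X_k^+\|=O(1/\tau_k)$, (11) gives

$$
X_{k+1}=X_k+\eta_k\big(F(X_k)+O(d_k+\theta_k)\big).
$$

The bound on $\ddot X_\star$ gives

$$
X_\star(\tau_{k+1})=X_\star(\tau_k)+\eta_k\big(F(X_\star(\tau_k))+O(\theta_k)\big).
$$

Subtracting and applying (10) proves the first claim.

For the second, the identity $MM_r^+=P_{M_r}$ implies

$$
-\eta_kG_kQ^\delta X_k^+=\tfrac12\theta_k\big(P_{X_k}+O(\varepsilon_k+\tau_k+d_k)\big).
$$

Since $P_{X_k}B_k=B_k$, a small $c_0$ gives $\sigma_r(B_{k+1})\ge(1+\frac38\theta_k)\sigma_r(B_k)$. The same argument applies to $A_k$. Finally, $(1+\frac38\theta)^2\ge(1+\theta)^{3/4}$. ∎

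By Lemma A.1, (13) implies, for a constant $C_0$,

$$
\varepsilon_{k+1}\le(1-\gamma\theta_k)\varepsilon_k+C_0\theta_k\kappa_k.\tag{14}
$$

### B.3 The Upper Bound

Choose positive $c_1,c_2\le c_0$ with $2C_0c_1\le\gamma/4$ and $2C_0c_2\le\gamma c_1/2$.

**Entering the contraction region.** For fixed $U>0$, let $k(U)$ be the first index with $t_k\ge U\sqrt\delta$. Up to that index, $(A_k,B_k/\sqrt\delta)$ is an Euler scheme for (2). Its steps are at most $h(1+U)$, and its vector field is perturbed by $O(\sqrt\delta)$ near the compact trajectory. It therefore converges uniformly to that trajectory as $h,\delta\to0$. In particular,

$$
E_{k(U)}\to\frac{b(U)a(U)}{1+U}-2M_r,\qquad d_{k(U)}\to\max_{\text{layers}}\sigma_r(b(U))^{-2}.\tag{15}
$$

By Theorem 4.2, we can fix $U$ large and then $h\le c_2$ small so that $k_0=k(U)$ satisfies $\varepsilon_{k_0}\le c_1$ and $d_{k_0}\le c_2$ for all small $\delta$. For $k\le k_0$, both $X_k$ and $X_\star(t_k)$ are $O(\sqrt\delta)$.

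**Contracting until $\tau_k$ exceeds $c_1$.** When $\varepsilon_k,\tau_k\le c_1$ and $d_k\le c_2$, (14) gives

$$
\varepsilon_{k+1}\le(1-\tfrac34\gamma\theta_k)\varepsilon_k+C_0\theta_k(d_k+\theta_k)\le c_1.\tag{16}
$$

By induction, Lemma B.1 applies throughout this phase. Put $\zeta=\sqrt\delta+\bar\eta$. From (13) and $\theta_k\le\min(1,\bar\eta/\tau_k)$,

$$
d_k+\theta_k\le C(\zeta/\tau_k)^{3/4}.\tag{17}
$$

Let $k_1$ be the first index $k\ge k_0$ with $\tau_k\ge\zeta$. Then $\tau_{k_1}\le C\zeta$. We use the inequality $(1-q\theta_k)\tau_{k+1}^q\le\tau_k^q$ twice.

First take $q=3\gamma/4$. Multiply (16) by $\tau_{k+1}^q$ and sum from $k_1$, using (12) and (17). This gives $\varepsilon_k\le C(\zeta/\tau_k)^{3\gamma/4}$. Consequently, $\sum_{k\ge k_1}\theta_k(\varepsilon_k+\tau_k)\le C$ over this phase.

Next take $q=\gamma$ and $w_k=\tau_k^\gamma\varepsilon_k$. By (14) and (17),

$$
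w_{k+1}\le\big(1+C\theta_k(\varepsilon_k+\tau_k)\big)w_k+C\zeta^{3/4}\theta_k\tau_k^{\gamma-3/4}.
$$

The product of the multipliers is bounded, and the additive terms sum to $O(\zeta^\gamma)$. Hence

$$
\varepsilon_k\le C(\zeta/\tau_k)^\gamma.\tag{18}
$$

This also holds for $k_0\le k<k_1$, where $\tau_k<\zeta$ and $\varepsilon_k\le c_1$. The constants remain valid if $h$ is decreased.

**Continuing to time $T$.** At the first index with $\tau_k>c_1$, the error is $O(\zeta^\gamma)$ and $d_k=O(\zeta^{3/4})$. The remaining arc of $X_\star$, up to a time slightly beyond $T$, is compact in the rank-$r$ manifold. On a fixed neighborhood of this arc, $F$ is Lipschitz and $X^+$ is bounded. There (11) gives

$$
d_{k+1}\le(1+C\eta_k)d_k,\qquad X_{k+1}=X_k+\eta_k\big(F(X_k)+O(d_k+\eta_k)\big).
$$

Discrete Gronwall estimates give $d_k=O(\zeta^{3/4})$ and $\|X_k-X_\star(\tau_k)\|=O(\zeta^\gamma)$ for $t_k\le T$. For small $\zeta$, this also keeps the iterates in the neighborhood. Since $X_\star$ is Lipschitz, replacing $\tau_k$ by $t_k$ costs $O(\sqrt\delta)$. This proves both upper bounds.

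### B.4 The Lower Bound

Let $\rho>0$ and $\bar\eta\le h\sqrt\delta$, so that $\zeta\le2\sqrt\delta$. Let $\Pi$ be the orthogonal projector onto the eigenspace of $\frac12\mathcal J$ for the eigenvalue $1-\gamma$. Define

$$
Z_k=\delta^{-\gamma/2}\tau_k^\gamma\,\Pi E_k .
$$

We have $\frac{1+(1-\gamma)\theta}{1+\theta}=(1+\theta)^{-\gamma}+O(\theta^2)$. Projecting (13) therefore gives

$$
\|Z_{k+1}-Z_k\|\le C\delta^{-\gamma/2}\theta_k\tau_k^\gamma\kappa_k .
$$

Take $U'\ge U$ and $0<T'\le\frac12\min(T,c_1)$. Let $l$ be the first index with $\tau_l\ge T'$. For small $\delta$ we have $l>k(U')$, and (12), (17) and (18) yield

$$
\|Z_l-Z_{k(U')}\|\le C\big((U')^{-\gamma}+T'+(U')^{\gamma-3/4}\big).\tag{19}
$$

The three terms come from $\varepsilon_k^2$, $\tau_k\varepsilon_k$ and $d_k+\theta_k$, respectively. The constant does not depend on $U'$ or $T'$.

By (15), as $h,\delta\to0$,

$$
Z_{k(U')}\to(1+U')^\gamma\,\Pi\Big(\frac{b(U')a(U')}{1+U'}-2M_r\Big).
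$$

By Theorem 4.2 and (9), the right side tends to $D_\infty\ne0$ as $U'\to\infty$.

Choose $U'$ large, and then $h$ and $\delta$ small, so that $\|Z_{k(U')}\|\ge\frac34\|D_\infty\|$ and the $U'$ terms in (19) total at most $\frac18\|D_\infty\|$. This choice of $h$ is independent of $T$. Then choose $T'$ with $CT'\le\frac18\|D_\infty\|$. We obtain $\|Z_l\|\ge\frac12\|D_\infty\|$, and hence

$$
\|X_l-X_\star(\tau_l)\|\ge\tfrac12(T')^{1-\gamma}\|D_\infty\|\,\delta^{\gamma/2}.
$$

For small $\delta$ we have $t_l\le T$. Replacing $\tau_l$ by $t_l$ changes the left side by $O(\sqrt\delta)=o(\delta^{\gamma/2})$. Since $\gamma/2=(1-\rho)/4$, the proof is complete. ∎

## C. Proof of Theorem 6.4

Put

$$
\Delta(X)=\mathcal L(X)-\mathcal L(X_\infty),\qquad\Gamma(X)^2=\|P_X\nabla\mathcal L(X)\|^2+\|\nabla\mathcal L(X)Q_X\|^2 .
$$

The quantity $\Gamma$ is comparable to the norm of the gradient on the rank-$r$ manifold. By local minimality and the Łojasiewicz gradient inequality, there are $\alpha\in(0,1)$ and a neighborhood of $X_\infty$ in that manifold on which $\Delta\ge0$ and $\Delta^{1-\alpha}\le C\Gamma$.

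Suppose $X_k$ lies in a fixed smaller neighborhood and $d_k\le1$. Then $\frac12P_X\preceq P^\delta\preceq P_X$, and likewise for $Q^\delta$. For small $\bar\eta$, (11) and Taylor's theorem give

$$
\|X_{k+1}-X_k\|\le C\eta_k\Gamma_k,\qquad\Delta_{k+1}\le\Delta_k-\tfrac14\eta_k\Gamma_k^2,\qquad d_{k+1}\le e^{C\eta_k\Gamma_k}d_k.\tag{20}
$$

If $\Delta_k=0$, the iterate is a local minimizer and the iteration is stationary. Otherwise, concavity gives

$$
\Delta_k^\alpha-\Delta_{k+1}^\alpha\ge\alpha\Delta_k^{\alpha-1}(\Delta_k-\Delta_{k+1})\ge c\,\eta_k\Gamma_k.\tag{21}
$$

Fix a small $\epsilon>0$. Choose $T$ so that $\|X_\star(t)-X_\infty\|\le\epsilon$ for $t\ge T-1$, and let $l$ be the last index with $t_l\le T$. By Appendix B.3, small $\delta$ and $\bar\eta$ ensure $\|X_l-X_\infty\|\le2\epsilon$ and $d_l\le\epsilon$.

As long as the conditions for (20) hold, summing (21) from $l$ bounds $\sum\eta_k\Gamma_k$ by $C\epsilon^\alpha$. By (20), the iterates then remain within $C\epsilon^\alpha$ of $X_\infty$, and $d_k\le\epsilon e^{C\epsilon^\alpha}<1$. For small $\epsilon$, induction shows that these conditions hold forever.

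The sequence has finite length and so converges. Its limit is critical, because $\sum\eta_k\Gamma_k<\infty$ and $\sum\eta_k=\infty$. For $k\ge l$ its distance from $X_\star(t_k)$ is $O(\epsilon^\alpha)$, and Theorem 6.3 covers $k\le l$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
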